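# Generalization of Quantum Neural Networks from the Rank and Weights of Dynamical Lie Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the generalization gap of a quantum neural network by the rank $r$ of its dynamical Lie algebra $\mathfrak g$ and the largest norm $\Lambda$ of a weight. For a circuit of any depth, with arbitrary input states and any bounded observable, the gap after $M$ samples is $\mathcal O(\Lambda\sqrt{r\ln(2r)/M})$. For simple $\mathfrak g$ and bounded $\Lambda$, this replaces the known factor $\dim(\mathfrak g)^{1/2}$ by $\dim(\mathfrak g)^{1/4}$, up to a logarithm, and removes the number of trainable gates. The exponent remains below $1/2$ when a bounded number of fixed or data re-uploading layers is inserted. Explicit constructions show that the joint dependence on $r$ and $\Lambda$ is optimal up to one logarithm.

## 1 Introduction

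A generalization bound says how many examples make the training error of a quantum neural network a reliable estimate of its test error. Ohno [1] proposed to derive such bounds from the dynamical Lie algebra (DLA) $\mathfrak g$ of the generators. Our main contribution is that the dimension of $\mathfrak g$ can be replaced by a quantity that is often quadratically smaller. For simple $\mathfrak g$ and circuits of any depth, the gap is $\mathcal O(\sqrt{\kappa/M})$ with

$$
\kappa\asymp\begin{cases} r\Lambda^2\ln(2r/\Lambda^2), & \Lambda^2\le r,\\ r^2\ln(2\Lambda^2/r), & \Lambda^2\ge r,\end{cases}\tag{1}
$$

whereas $\dim(\mathfrak g)\asymp r^2$. Theorem 1 also covers non-simple algebras and interleaved fixed gates. Theorem 2 shows that Eq. (1) is optimal up to a constant for bounded $\Lambda$ and for $\Lambda^2\ge r$, and up to its logarithm in between.

Most existing bounds count parameters. For $N_t$ trainable gates, Caro et al. [2] and Du et al. [3] obtained gaps of order $\sqrt{N_t/M}$ up to logarithms. Later work treats Pauli generators [4] and circuits with a fixed particle number [5] in terms of the parameter count, or gives PAC-Bayesian bounds that depend on the trained solution [6]. Schatzki et al. [7] removed the depth for permutation-equivariant circuits by covering the whole group. Their sample complexity is the dimension of that group.

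The dimension of the DLA also governs barren plateaus [8]. Our results show that generalization depends on finer information, namely the representation through which the algebra acts.

## 2 Related work

The closest work is Theorem 1 of [1]. For an $n$-qubit circuit with $N_t$ trainable unitaries in $\exp(\mathfrak g)$ and arbitrary fixed gates, its explicit form is a gap of order

$$
(n+\ln N_t)\sqrt{N_t\dim(\mathfrak g)/M}.\tag{2}
$$

Three features of this result motivate our study.

- The bound grows with $N_t$ even when the whole circuit stays in one group.
- It uses a cover in the operator norm. Such a cover pays for every direction of the group, so it cannot go below $\dim(\mathfrak g)$.
- The proof covers only the exponentials of a ball of radius $\pi$, and some such restriction is needed. Take the single generator $\mathrm{diag}(\omega_x)\otimes Z$ with rationally independent $\omega_x$, the inputs $|x\rangle|+\rangle$, and the observable $I\otimes X$. The outputs $\cos(2\omega_x\theta)$ shatter $2^{n-1}$ inputs, although $\dim(\mathfrak g)=1$.

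Cheng, Hsieh and Yeh [9] showed that measurements on a $d$-dimensional space have sample complexity of order $d$. This gives rank scaling for $\mathfrak{su}(2^n)$ acting on the whole register, but it remains exponential in $n$ for small DLAs. For a $d$-dimensional channel probed with ancillas, the regret bound of Bansal et al. [10] corresponds to $d^2\ln d$ samples.

Our proofs build on several earlier ideas. Bounding complexity by storing the hypothesis in a small quantum state goes back to [11, 12], and Briët and Gopi [13] used a related lifting for polynomial maps. Lemma 1 combines this with Gaussian smoothing, as in the PAC-Bayesian argument of Aden-Ali [14]. Lemma 2 uses Bhattacharyya's variance bound [15] and the determinant expansion studied by Faraut and Korányi [16]. Its fermionic case is related to the Hilbert–Schmidt estimates of Christiansen [17] and Visconti [18]. The construction in Section 5 is inspired by error-corrected metrology [19].

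## 3 Preliminaries

The letters $c,C,C_0$ denote positive absolute constants. *Noise of variance $1/\tau$* has independent circular complex Gaussian coordinates with $\mathbb E|\cdot|^2=1/\tau$. Standard facts about highest weights and branching can be found in [20].

**Definition 1 (DLA and its group).** The DLA $\mathfrak g$ of Hermitian generators $H_k$ on a finite-dimensional space $\mathcal V$ is the real Lie algebra generated by the $iH_k$. If the group generated by $\exp(\mathfrak g)$ is not closed, we replace $\mathfrak g$ by the Lie algebra of its closure. This never changes a semisimple DLA. The closed group is the image of a unitary representation $U$, with finite kernel, of
$$G=\textstyle\prod_j G_j,$$
where each $G_j$ is $\mathrm U(1)$ or a compact simply connected simple group.

Let $r_j$ be the rank of $G_j$, and put $r=\sum_jr_j$ and $r_*=\max_j r_j$. The classification gives $r_j^2\le\dim G_j\le4r_j^2$.

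**Definition 2 (Weight norm).** We use the standard Euclidean coordinates for weights. These are integers for $\mathrm U(1)$, vectors in $\mathbb R^d$ with sum zero for $\mathrm{SU}(d)$, and vectors in $\mathbb R^{r_j}$ for $\mathrm{Sp}(r_j)$, $r_j\ge2$, and $\mathrm{Spin}(d)$, $d\ge7$. For each exceptional group we fix one Weyl-invariant Euclidean norm. Then $\Lambda\ge1$ is the least number such that
$$\textstyle\sum_j\|\lambda_j\|^2\le\Lambda^2$$
for every highest weight $\lambda=(\lambda_j)$ of $U$.

A weight of $\mathrm{Spin}(d)$ is *spinorial* if its coordinates lie in $\frac12+\mathbb Z$. In that case $\|\lambda_j\|^2\ge r_j/4$.

**Definition 3 (Model).** A model with $B$ blocks is the class $\mathcal H$ of functions
$$
h_{\mathbf g}(x)=\mathrm{Tr}[O\,U_{\mathbf g}\,\rho(x)\,U_{\mathbf g}^\dagger],\qquad U_{\mathbf g}=U(g_B)A_{B-1}\cdots A_1U(g_1),\qquad \mathbf g\in G^B .
$$
Here $\rho(x)$ is a state, $O$ is Hermitian with $\|O\|_{\rm op}\le1$, and the untrained unitaries $A_l$ may depend on $x$.

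Consecutive trainable gates merge into one block, so $B\le N_t$. A circuit built from the generators alone has $B=1$ at every depth. Ancillas on which $G$ acts trivially change none of $r,r_*,\Lambda$.

For inputs $x_1,\dots,x_M$ and independent uniform signs $\sigma_i$, the Rademacher complexity is $\mathcal R(\mathcal H)=M^{-1}\mathbb E\sup_h\sum_i\sigma_ih(x_i)$. We also use
$$
\Phi(E,D)=\min_{\gamma>0}\,[\gamma E-D\ln(1-e^{-\gamma})]=E\ln\Big(1+\frac DE\Big)+D\ln\Big(1+\frac ED\Big).
$$
This function is symmetric, increasing, homogeneous of degree one and superadditive. It satisfies
$$E\ln(1+D/E)\le \Phi(E,D)\le E\,[1+\ln(1+D/E)].\tag{3}$$

## 4 Methods

We extend the circuit holomorphically and bound its complexity by the amount of noise that a single amplitude tolerates. One amplitude tolerates much more noise than the whole output vector, and this is the source of the gain over covering numbers.

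### 4.1 Useful lemmas

A *kernel* is a finite sum $F(z,w)=\sum_lp_l(z)\overline{q_l(w)}$ with $F(w,z)=\overline{F(z,w)}$, where $p_l,q_l$ are entire functions of exponential type.

**Lemma 1.** *Let $\mathcal Z\subset\bigoplus_\alpha\mathbb C^{D_\alpha}$ satisfy $\|z_\alpha\|^2\le R_\alpha$, and let $\xi$ be noise of variance $1/\tau_\alpha$ on summand $\alpha$. Suppose that kernels $F_1,\dots,F_M$ satisfy $\mathbb E|F_i(z+\xi,z)|^2\le v$ on $\mathcal Z$. Then*
$$
\mathbb E\sup_{z\in\mathcal Z}\sum_i\sigma_iF_i(z,z)\le\Big(2Mv\sum_\alpha\Phi(\tau_\alpha R_\alpha,D_\alpha)\Big)^{1/2}.
$$

We call $\Phi(\tau_\alpha R_\alpha,D_\alpha)$ the *cost* of summand $\alpha$.

*Proof.* By rescaling, assume $\tau_\alpha=1$. There are finitely many sign patterns, so we may take $\mathcal Z$ finite. We may also take $p_l,q_l$ polynomial. Indeed, truncating their Taylor series at a common degree preserves the symmetry of $F$. Cauchy's estimates bound all truncations by one exponential function, so dominated convergence applies.

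Work in the bosonic Fock space over $\bigoplus_\alpha\mathbb C^{D_\alpha}$. Let $\hat a$ be the annihilation operators, $\hat N_\alpha$ the number operators, and $|z\rangle$ the normalized coherent states, so that $\hat a|z\rangle=z|z\rangle$. The operator $\hat F=\sum_lq_l(\hat a)^\dagger p_l(\hat a)$ is symmetric, and $\langle z|\hat F|z\rangle=F(z,z)$.

With $f=F(\cdot,z)$, we have $\hat F|z\rangle=f(\hat a)^\dagger|z\rangle$. Write $f(z+w)=\sum_{\mathbf m}c_{\mathbf m}w^{\mathbf m}$. Displacing $|z\rangle$ to the vacuum gives
$$
\|\hat F|z\rangle\|^2=\sum_{\mathbf m}\mathbf m!\,|c_{\mathbf m}|^2=\mathbb E|F(z+\xi,z)|^2.\tag{4}
$$

Let $P$ project onto at most $m$ particles. On its range, put $Y_i=P\hat F_iP$ and $H=\sum_\alpha\gamma_\alpha\hat N_\alpha$ with $\gamma_\alpha>0$. We use the inequality $\mathbb E\,\mathrm{Tr}\,e^{A+X}\le\mathrm{Tr}\,e^{A+\ln\mathbb Ee^X}$, valid for fixed Hermitian $A$ and random Hermitian $X$ [21, Corollary 3.3]. Since $\cosh(\beta Y_i)e^{-\beta^2Y_i^2/2}\preceq I$ for $\beta>0$, applying it $M$ times yields
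$$
\mathbb E\,\mathrm{Tr}\exp\Big(-H+\sum_i\big(\beta\sigma_iY_i-\tfrac{\beta^2}2Y_i^2\big)\Big)\le\mathrm{Tr}\,e^{-H}\le\prod_\alpha(1-e^{-\gamma_\alpha})^{-D_\alpha}.
$$
By Jensen's inequality, the logarithm of the right side bounds the expected top eigenvalue of the exponent.

Test the exponent on the normalized vectors $P|z\rangle$ and let $m\to\infty$. The particle-number components of $|z\rangle$ decay faster than any exponential, so $Y_iP|z\rangle\to\hat F_i|z\rangle$. Using Eq. (4) and $\langle z|\hat N_\alpha|z\rangle=\|z_\alpha\|^2$, we obtain
$$
\beta\,\mathbb E\max_z\sum_i\sigma_iF_i(z,z)\le\frac{\beta^2Mv}2+\sum_\alpha\big[\gamma_\alpha R_\alpha-D_\alpha\ln(1-e^{-\gamma_\alpha})\big].
$$
Optimizing over $\gamma_\alpha$ and $\beta$ proves the claim. ∎

For a partition $\mu$ of $k$, let $\Pi_\mu(Z)$ be the restriction of $Z^{\otimes k}$ to an irreducible subspace of highest weight $\mu$.

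**Lemma 2.** *Let $Z=(Z_\alpha)$ range over tuples of square matrices of sizes at most $d$. Let $\Pi(Z)$ be an orthogonal direct sum of products $\bigotimes_\alpha\Pi_{\mu_\alpha}(Z_\alpha)$, each with $\sum_\alpha\|\mu_\alpha\|^2\le K$. Let $\Xi$ be noise of variance $1/\tau$, where $\tau\ge4K$. Then $\mathbb E\,\Pi(I+\Xi)=I$, and for unit vectors $a,b$,*
$$
\mathbb E|\langle a,(\Pi(I+\Xi)-I)b\rangle|^2\le\frac{12K}\tau,\qquad
\mathbb E\|\Pi(I+\Xi)b\|^2\le\Big(1+\frac{d+K}\tau\Big)^K.\tag{5}
$$

The first bound does not involve $d$.

*Proof.* The mean is $I$ because nonconstant monomials in $\Xi$ have mean zero.

Consider one summand and a unit vector $b$ in it, and put $\varphi(Z)=\langle b,\Pi(Z)b\rangle$. Let $k_\alpha=|\mu_\alpha|$ and $k=\sum_\alpha k_\alpha$. Then $k\le K$, and we may assume $k\ge1$. Put $N=\lfloor\tau\rfloor-k\ge3k$.

We view tuples as block-diagonal matrices and write $Z^{\otimes\mathbf m}=\bigotimes_\alpha Z_\alpha^{\otimes m_\alpha}$. Define
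$$\Omega_m=\sum_{s\in S_m}N^{\mathrm{cyc}(s)}P_s,\qquad\Omega_{\mathbf m}=\bigotimes_\alpha\Omega_{m_\alpha},$$
where $P_s$ permutes tensor factors and $\mathrm{cyc}$ counts cycles. On the component of type $\nu$, the operator $\Omega_m$ is the scalar $[N]_\nu=\prod_{(i,j)\in\nu}(N+j-i)$ [22].

*Step 1: an unbiased estimator of $\varphi$.* Let $W_\alpha=Y_\alpha Y_\alpha^\dagger$, where the $Y_\alpha$ are independent and each has $N$ independent complex Gaussian columns of covariance $\Sigma_\alpha$. Wick's formula gives $\mathbb E_\Sigma W^{\otimes\mathbf m}=\Sigma^{\otimes\mathbf m}\Omega_{\mathbf m}$. Hence the real variable $T=\varphi(W)/\prod_\alpha[N]_{\mu_\alpha}$ satisfies
$$
\mathbb E_\Sigma T=\varphi(\Sigma),\qquad \mathbb E_IT^2=\frac{\langle b\otimes b,\Omega_{2\mathbf k}\,b\otimes b\rangle}{\prod_\alpha[N]_{\mu_\alpha}^2}.
$$
Every type $\nu$ in $\Pi_\mu\otimes\Pi_\mu$ is dominated by $2\mu$. All factors of $[N]_\nu$ are positive, and moving a box to a higher row increases its factor. Thus $[N]_\nu\le[N]_{2\mu}$. Since $N-k+1\ge\tau/2$,
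$$
\frac{[N]_{2\mu}}{[N]_\mu^2}=\prod_{(i,j)\in\mu}\Big(1+\frac{\mu_i}{N+j-i}\Big)\le e^{2\|\mu\|^2/\tau}.
$$
Therefore $\mathbb E_IT^2\le e^{2K/\tau}$.

*Step 2: the estimator controls all derivatives of $\varphi$.* The likelihood ratio of $\Sigma=I+Z$ to $\Sigma=I$ is
$$L_Z=\det(I+Z)^{-N}\exp\mathrm{Tr}[(I-(I+Z)^{-1})W].$$
This is an $L^2$-valued holomorphic function of complex $Z$ near zero. The identity $\mathbb E_I[TL_Z]=\varphi(I+Z)$ therefore extends from Hermitian $Z$ to all small $Z$. A Gaussian integral and the cycle-index formula give
$$
\mathbb E_I[L_Z\overline{L_{Z'}}]=\det(I-ZZ'^\dagger)^{-N}=\sum_{\mathbf m}\frac1{\mathbf m!}\mathrm{Tr}\big[(Z'^{\otimes\mathbf m})^\dagger\,\Omega_{\mathbf m}Z^{\otimes\mathbf m}\big].\tag{6}
$$

Write $L_Z=\sum_{\mathbf m}J_{\mathbf m}(Z^{\otimes\mathbf m})$, where $J_{\mathbf m}$ is linear on the span $\mathcal S_{\mathbf m}$ of the tensors $Z^{\otimes\mathbf m}$. By Eq. (6), the ranges of the $J_{\mathbf m}$ are orthogonal. For $\mathbf m\le\mathbf k$ we have $\|\Omega_{\mathbf m}\|_{\rm op}\le(N+k)^{|\mathbf m|}\le\tau^{|\mathbf m|}$, so
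$$\|J_{\mathbf m}Q\|_{L^2}^2\le\tau^{|\mathbf m|}\|Q\|_{\rm F}^2/\mathbf m!.$$

Expand $\varphi(I+Z)=\sum_{\mathbf m\le\mathbf k}\mathrm{Tr}[Q_{\mathbf m}^\dagger Z^{\otimes\mathbf m}]$ with $Q_{\mathbf m}\in\mathcal S_{\mathbf m}$. Comparing coefficients gives $\|Q_{\mathbf m}\|_{\rm F}^2=\mathbb E_I[T\,J_{\mathbf m}Q_{\mathbf m}]$. Bessel's inequality for the orthogonal family $J_{\mathbf m}Q_{\mathbf m}$ now yields
$$
\mathbb E|\varphi(I+\Xi)|^2=\sum_{\mathbf m}\frac{\mathbf m!}{\tau^{|\mathbf m|}}\|Q_{\mathbf m}\|_{\rm F}^2\le\mathbb E_IT^2.
$$
Thus $\mathbb E|\varphi(I+\Xi)-1|^2\le e^{2K/\tau}-1\le3K/\tau$.

For a unit vector in a direct sum, $\varphi$ is a convex combination of such functions, so the same bound holds. Polarization multiplies the $L^2$ norm by at most $\frac14\sum_{m=0}^3\|b+i^ma\|^2=2$. This proves the first inequality.

*Step 3: the vector norm.* For one $d\times d$ matrix, Wick's formula expands $\mathbb E\big([(I+\Xi)^\dagger(I+\Xi)]^{\otimes k}\big)$ over partial injections $f$ of $\{1,\dots,k\}$. Here $\Xi$ in slot $i$ is paired with $\Xi^\dagger$ in slot $f(i)$. The term of $f$ is a permutation operator times $\tau^{-|f|}d^{\mathrm{cyc}(f)}$.

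Choose $f(1),f(2),\dots$ in order. At each step $f(i)$ is undefined or takes one of at most $k$ values, and at most one value closes a cycle. The coefficients therefore sum to at most $(1+(d+k)/\tau)^k$. Multiplying over $\alpha$ proves the second inequality. ∎

Give the Lie algebra of each $G_j$ the invariant inner product dual to the weight norm. Conjugating into a maximal torus shows that every $g_j$ equals $\exp X_j$ with $\|X_j\|^2\le Cr_j$. Let $\dot U$ be the complexified differential of $U$.

**Lemma 3.** *Let $X$ lie in the Lie algebra of a product of some of the $G_j$. Let $\xi$ be noise on its complexification, of variance $1/(B\Lambda^2r_j)$ on factor $j$. Then $R=e^{-\dot U(X)}e^{\dot U(X+\xi)}$ satisfies $\mathbb ER^\dagger R\preceq e^{C_0/B}I$ and $\mathbb ERR^\dagger\preceq e^{C_0/B}I$.*

*Proof.* The Casimir eigenvalue of $\lambda_j$ is $\|\lambda_j\|^2+\sum_{\alpha>0}\langle\lambda_j,\alpha\rangle$, where the sum is over positive roots. By integrality, the nonzero terms of this sum are at least $c$. The sum is therefore at most $C\sum_{\alpha>0}\langle\lambda_j,\alpha\rangle^2\le Cr_j\|\lambda_j\|^2$. Hence the eigenvalue is at most $C_0r_j\|\lambda_j\|^2$.

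Write $Y(s)=e^{-s\dot U(X)}\dot U(\xi)e^{s\dot U(X)}=\sum_a\zeta_aY_a(s)$ with standard complex Gaussians $\zeta_a$. The $Y_a(s)$ are skew-Hermitian, and the Casimir bound gives $\sum_aY_a(s)^\dagger Y_a(s)\preceq\omega I$ with $\omega=C_0/B$. For a unit vector $b$, Wick's formula and the Cauchy–Schwarz inequality give
$$\mathbb E\|Y(s_1)\cdots Y(s_m)b\|^2\le m!\sum_{a_1,\dots,a_m}\|Y_{a_1}(s_1)\cdots Y_{a_m}(s_m)b\|^2\le m!\,\omega^m.$$
The $m$-th term of the Dyson series of $Rb$ integrates this product over a simplex of volume $1/m!$. Its squared $L^2$ norm is thus at most $\omega^m/m!$. Terms of different degrees are orthogonal, so $\mathbb E\|Rb\|^2\le e^\omega$. The same argument applies to $R^\dagger$. ∎

### 4.2 Holomorphic extension of quantum circuits

Split the factors as $G=G'\times G''$. We require every factor of $G'$ to be a classical simple group that has no spinorial weight in $U$. Put $K=4\Lambda^2$.

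For a factor of $G'$, let $u_j$ be the unitary matrix of $g_j$ in the defining representation. Its size is at most $3r_j$. The irreducible representation $\lambda_j$ is contained in $\Pi_\mu(u_j)\otimes\Pi_{\mu'}(\bar u_j)$ for some partitions with $\|\mu\|^2+\|\mu'\|^2\le4\|\lambda_j\|^2$:

- For orthogonal and symplectic groups, let $\mu$ list the absolute values of the coordinates, and let $\mu'=0$.
- For $\mathrm{SU}(d)$, add to all coordinates the constant of least modulus that makes them integers. This at most doubles the modulus of each coordinate. Let $\mu$ and $\mu'$ be the positive and negative parts.

Apply these embeddings to each irreducible summand of $\mathcal V$. This embeds $\mathcal V$ isometrically and equivariantly in a larger space. That space carries a representation $\Pi$ as in Lemma 2, which commutes with $G''$. Let $P$ be the orthogonal projection onto $\mathcal V$, and define
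$$\widetilde U(Z,X)=P\,\Pi(Z)\,e^{\dot U(X)}\big|_{\mathcal V}.$$

The coordinates $z(g)$ consist of $(u_j,\bar u_j)$ for the factors of $G'$ and the logarithms $X_j$ chosen above for the factors of $G''$. Then $\widetilde U(z(g))=U(g)$. For a unit vector $b$, put
$$\psi(z_1,\dots,z_B)=\widetilde U(z_B)A_{B-1}\cdots A_1\widetilde U(z_1)\,b.$$
This function is entire and of exponential type.

**Lemma 4.** *Let $\xi$ have variance $1/\tau$ on the matrix coordinates, where $\tau\ge4K$, and variance $1/(B\Lambda^2r_j)$ on $X_j$. For all $\mathbf g\in G^B$ and all vectors $a$,*
$$
\mathbb E|\langle a,\psi(z(\mathbf g)+\xi)\rangle|^2\le e^{C_0}\Big[1+\frac{12BK}\tau\Big(1+\frac{3r_*+K}\tau\Big)^{K(B-1)}\Big]\|a\|^2.\tag{7}
$$
*If $G'$ is trivial, the bracket can be replaced by $1$.*

*Proof.* The projection $P$ commutes with $G$, and the noise is unitarily invariant. Hence the $l$-th noisy block equals $U(g_l)R'_lR''_l$. Here $R'_l$ is distributed as $P\Pi(I+\Xi)|_{\mathcal V}$, the operator $R''_l$ is as in Lemma 3, and all these operators are independent.

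Start with every $R'_l$ replaced by $I$, and restore them in the order $l=1,\dots,B$. The amplitude becomes
$$\Delta_0+\sum_{l=1}^B\langle a_l,(R'_l-I)b_l\rangle .$$
The term $\Delta_0$ involves only the operators $R''$, so $\mathbb E|\Delta_0|^2\le e^{C_0}\|a\|^2$. The vector $a_l$ depends only on $R''_{l+1},\dots,R''_B$, and $b_l$ depends only on $R''_1,\dots,R''_l$ and $R'_1,\dots,R'_{l-1}$.

The $B+1$ terms are orthogonal because $\mathbb ER'_l=I$. By Lemmas 2 and 3,
$$\mathbb E\big[\|a_l\|^2\|b_l\|^2\big]\le e^{C_0}\big(1+(3r_*+K)/\tau\big)^{K(l-1)}\|a\|^2.$$
The first inequality in Eq. (5), applied conditionally on $a_l$ and $b_l$, completes the proof. ∎

Lemmas 3 and 4 remain valid when $\Lambda$ is replaced by any larger number.

### 4.3 Main result: Generalization bound by rank and weights

Let the loss take values in $[0,1]$ and be $1$-Lipschitz in the prediction. Write $\mathcal L$ for the expected risk and $\hat{\mathcal L}$ for the empirical risk on $M$ i.i.d. samples. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy [23]
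$$
\mathcal L(h)-\hat{\mathcal L}(h)\le2\mathcal R(\mathcal H)+3\sqrt{\ln(2/\delta)/(2M)}.\tag{8}
$$

**Theorem 1.** *For a model with $B$ blocks, put*
$$
\varepsilon=\frac1{1+4\Lambda^2(B-1)},\qquad t=B\Lambda^2r_*^{1-\varepsilon},\qquad\kappa=B\,\Phi\big(rt,\dim(\mathfrak g)\big).
$$
*In particular, $\kappa=\Phi(r\Lambda^2,\dim(\mathfrak g))$ when $B=1$. Then $\mathcal R(\mathcal H)\le C\sqrt{\kappa/M}$ for all inputs. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
$$
\mathcal L(h)-\hat{\mathcal L}(h)\le 2C\sqrt{\frac\kappa M}+3\sqrt{\frac{\ln(2/\delta)}{2M}} .
$$

*Proof.* After adding ancillas, each $\rho(x_i)$ is pure. We construct kernels that reproduce $h_{\mathbf g}(x_i)$ and satisfy Lemma 1 with $v\le C$. We also show that, in each block, the coordinates of $G_j$ cost at most
$$C\,\Phi(r_jt,\dim G_j).\tag{9}$$
Superadditivity of $\Phi$, Lemma 1 and Eq. (8) then prove the theorem.

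The matrix coordinates of $G_j$ have squared norm at most $6r_j$ and dimension at most $18r_j^2$. They satisfy (9) whenever $\tau\le Ct$. The coordinates $X_j$ cost at most
$$\Phi(CB\Lambda^2r_j^2,\dim G_j).\tag{10}$$

*Case $B\ge2$.* Put into $G''$ all factors with $r_j\le2K$. These include the circles, the exceptional groups and every factor with a spinorial weight. For these factors, $r_j^\varepsilon\le(2K)^{1/(K+1)}\le2$. Hence $B\Lambda^2r_j\le2t$, and (10) is bounded by (9).

Take $\tau=16t=4BKr_*^{1-\varepsilon}$ and $F(z,w)=\langle\psi(w),O\psi(z)\rangle$. At $z=z(\mathbf g)$, the value $F(z,z)$ is the model output, and $F(z+\xi,z)$ is the amplitude of Lemma 4 with $a=O\psi(z)$.

If $G'$ is trivial, then $v\le e^{C_0}$. Otherwise $r_*>2K$, so $(3r_*+K)/\tau\le r_*^\varepsilon/(BK)$. Since $\varepsilon K(B-1)=1-\varepsilon$, the bracket in Eq. (7) is at most
$$1+3r_*^{\varepsilon-1}\,r_*^{1-\varepsilon}\Big(1+\frac1{BK}\Big)^{K(B-1)}\le1+3e.$$

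*Case $B=1$.* Now $t=\Lambda^2$. Put into $G''$ all factors with $r_j\le8\Lambda$. For these factors, (10) is at most $Cr_j^2\Phi(\Lambda^2,1)$, while $\Phi(r_jt,\dim G_j)\ge r_j^2\Phi(\Lambda/8,1)$. Both expressions have order $r_j^2\ln(2\Lambda)$, so (9) holds.

The remaining factors are classical. Let $\mathcal J$ be the set of those that have a spinorial weight in $U$. We remove these weights by attaching auxiliary spinors. For $j\in\mathcal J$, fix a spin or half-spin representation $S_j$ and a unit vector $w_j$ in it.

Decompose $\mathcal V=\bigoplus_{p\subseteq\mathcal J}\mathcal V_p$, where $p$ is the set of factors in $\mathcal J$ that are spinorial on $\mathcal V_p$. Define
$$
\mathcal W=\bigoplus_p\mathcal V_p\otimes\bigotimes_{j\in p}S_j\ \subset\ \mathcal V\otimes\bigotimes_{j\in\mathcal J}(\mathbb C|0\rangle\oplus S_j),
$$
with $|0\rangle$ in the positions $j\notin p$. On $\mathcal W$, no factor of $G'$ is spinorial, and all highest weights have norm at most $2\Lambda$. Let $\widetilde U$ be the extension of Section 4.2 for $\mathcal W$, with $2\Lambda$ in place of $\Lambda$ and $\tau=64\Lambda^2$.

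For an input $b=\sum_pb_p$, put $b'=\sum_pb_p\otimes\bigotimes_{j\in p}w_j$. Introduce further coordinates $y_j\in S_j$, with $y_j(g)=S_j(g_j)w_j$. Define the kernel
$$
F\big((z,y),(z',y')\big)=\Big\langle\widetilde U(z')b',\ \Big[O\otimes\bigotimes_{j\in\mathcal J}T_j\Big]\widetilde U(z)b'\Big\rangle,\qquad T_j=I+|y_j\rangle\langle0|+|0\rangle\langle y'_j| .
$$

Give $y_j$ noise of variance $1/\tau_j$, where $\tau_j=4\Lambda^2/r_j\ge1$. By Eq. (3) and $\dim S_j\le2^{r_j}$, its cost is at most $C\tau_jr_j\le C\Lambda^2\le Cr_j^2$. This satisfies (9), because $r_jt\ge r_j^2/4$.

Let $(z',y')$ be the exact coordinates of $g$, and let $(z,y)$ be their noisy version. Put $\zeta_j=\langle y'_j,y_j-y'_j\rangle$, which is a complex Gaussian of variance $1/\tau_j$. Then
$$\langle0|T_j=\langle0|+\langle y'_j|,\qquad\langle y'_j|T_j=\langle0|+\langle y'_j|+\zeta_j\langle0|.$$
Write $b_{\supseteq q}=\sum_{p\supseteq q}b_p$. Expanding in the $\zeta_j$ and projecting the bra onto $\mathcal W$ gives
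$$
F=\sum_{q\subseteq\mathcal J}\Big(\prod_{j\in q}\zeta_j\Big)\langle a_q,\widetilde U(z)b'\rangle,\qquad
a_q=\sum_{p\cap q=\emptyset}\big(OU(g)b_{\supseteq q}\big)_p\otimes\bigotimes_{j\in p}y'_j .
$$
Without noise, only $q=\emptyset$ remains, and $F=\langle U(g)b,OU(g)b\rangle$ as required.

The monomials in $\zeta$ are orthogonal and independent of $z$, and $\|a_q\|\le\|b_{\supseteq q}\|$. Lemma 4 therefore gives
$$
\mathbb E|F|^2\le4e^{C_0}\sum_q\|b_{\supseteq q}\|^2\prod_{j\in q}\tau_j^{-1}=4e^{C_0}\sum_p\|b_p\|^2\prod_{j\in p}(1+\tau_j^{-1}).
$$
If $\mathcal V_p\ne0$, then $\sum_{j\in p}r_j/4\le\Lambda^2$, that is, $\sum_{j\in p}\tau_j^{-1}\le1$. Hence $v\le4e^{C_0+1}$. ∎

**Corollary 1.**

1. *If $B=1$, then $\kappa\le Cr\Lambda^2\ln(2r_*)$. If $\mathfrak g$ is also simple, then Eq. (1) holds.*
2. *If $\mathfrak g$ is simple and $B,\Lambda$ are fixed, then $\kappa=\mathcal O(\dim(\mathfrak g)^{1-\varepsilon/2}\ln\dim(\mathfrak g))$.*
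3. *If $\mathfrak g$ is semisimple and acts on $n$ qubits, then $\kappa\le CB\dim(\mathfrak g)(n+\ln B)$. Thus Theorem 1 implies Eq. (2) with its logarithmic factor replaced by the square root.*

*Proof.* All three statements follow from Eq. (3), the symmetry of $\Phi$, and $\dim G_j\asymp r_j^2$. For the third we also use $r\le2^n$ and $\Lambda\le C2^nr^{3/2}$. The latter holds because Dynkin labels are smaller than $2^n$ and fundamental weights have norm at most $C\sqrt r$. ∎

## 5 Constructions

We test the sharpness of Theorem 1 on learning problems whose outputs can be computed exactly. In Sections 5 and 6, $\mathfrak g$ is simple of rank $r\ge400$, and hence classical.

Call a pair of positive integers $(s,\ell)$ *admissible* if $s\le\sqrt r$ and some Weyl conjugate of a highest weight of $U$ has its $s$-th largest coordinate at least $\ell$ above its $s$-th smallest. The pair $(1,1)$ is always admissible.

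**Model construction.** Fix an admissible pair, and put $d=\lfloor r/(2s)\rfloor$ and $k_0=\lceil\ell/2\rceil$. We claim that there is a homomorphism $\mathrm{SU}(d)^s\to G$ under which $\mathcal V$ contains $(\mathrm{Sym}^k\mathbb C^d)^{\otimes s}$ for every $k\le k_0$.

Sort the given weight as $\mu_1\ge\dots\ge\mu_{r'}$, where $r'\in\{r,r+1\}$. It is extremal, so it is a highest weight for the standard subgroup $\mathrm{SU}(r')$. After complex conjugation if necessary, some index $i_0\in[r'/2,r'/2+1]$ satisfies $\mu_s-\mu_{i_0}\ge k_0$. Shift the coordinates so that $\mu_{i_0}=0$.

By the branching rule, the restriction to $\mathrm{SU}(sd)$ contains every dominant integer weight $\nu$ with $\mu_i\ge\nu_i\ge\mu_{i+r'-sd}$. This includes the weight with $s$ entries equal to $k$ and all others zero. In that representation, take the extremal vector with one entry $k$ at the start of each of $s$ groups of $d$ coordinates. It generates the claimed representation of $\mathrm{SU}(d)^s$.

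Now take $B$ copies of $\mathcal V$, let $G$ act on the first, and let each $A_l$ shift the copies cyclically. Up to a fixed permutation, which we absorb in $O$, the circuit is $\bigotimes_lU(g_l)$. We thus control $Bs$ independent elements of $\mathrm{SU}(d)$. We use $q$ of them, where $q$ is the largest power of two not exceeding $Bs$.

Put $m=\lfloor(d-1)/4\rfloor\ge2$. For a real symmetric $m\times m$ matrix $H$ with $\|H\|_{\rm op}\le1$, the matrices
$$T_\pm=\frac1{\sqrt2}\begin{pmatrix}I\pm iH\\ \sqrt{I-H^2}\end{pmatrix}$$
are isometries. Fix two orthogonal copies of $\mathbb C^{2m}$ in $\mathbb C^d$, labelled $\pm$. Choose $u(H)\in\mathrm{SU}(d)$ that preserves both copies and has $T_\pm$ as its first $m$ columns on them.

**Data construction.** For a unit vector $e\in\mathbb R^m$, let $e_\pm$ be the vector $(e,0)$ in the copy $\pm$. Let $V_e$ be the Hermitian unitary that exchanges the two copies while applying $(2ee^{\mathsf T}-I)\oplus I$, and fixes their complement. With $\beta=e^{\mathsf T}He$,
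$$
\langle u(H)e_-,V_eu(H)e_+\rangle=(1+i\beta)^2-\tfrac12e^{\mathsf T}(I+iH)^2e+\tfrac12e^{\mathsf T}(I-H^2)e=1+i\beta-\beta^2 .
$$
The terms $e^{\mathsf T}H^2e$ cancel. A small entry of $H$ therefore produces a nearly pure phase even when $\|He\|$ is of order one.

An input is a triple $x=(e,\chi,k)$ with $\chi\in\{\pm1\}^q$ and $k\le k_0$. Its state and observable are
$$
\frac1{\sqrt2}\Big(|0\rangle\bigotimes_{a=1}^qe_{\chi_a}^{\otimes k}+|1\rangle\bigotimes_{a=1}^qe_{-\chi_a}^{\otimes k}\Big),\qquad O_x=\big(i|0\rangle\langle1|-i|1\rangle\langle0|\big)\otimes V_e^{\otimes kq}.
$$
We use finitely many inputs and store $x$ in an ancilla, so that the single observable $O=\sum_x|x\rangle\langle x|\otimes O_x$ serves all of them. For the elements $u(H_1),\dots,u(H_q)$, the output is
$$
h(x)=\mathrm{Im}\prod_{a=1}^q(1+i\chi_a\beta_a-\beta_a^2)^k,\qquad\beta_a=e^{\mathsf T}H_ae.\tag{11}
$$

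## 6 Results

### 6.1 Shattering

A set of inputs is *shattered* if, for every choice of signs $\sigma_x$, some $h\in\mathcal H$ satisfies $\sigma_xh(x)\ge1/25$ on the set.

**Theorem 2.** *Let $(s,\ell)$ be admissible. For each of the following values of $F$, there are ancillas, fixed gates and an observable for which the model with $B$ blocks shatters at least $cF$ input states:*
$$
\text{(i) } F=Br\min\{Bs\ell^2,\ r/s\},\qquad\text{(ii) } F=r^2\ln(1+\ell^2/r),\qquad\text{(iii) } F=r\ln r .
$$

*Proof.* We use a consequence of the Sauer–Shelah lemma: a family containing more than half of the sign patterns on a set realizes all patterns on some subset of at least half its size.

Choose $\lfloor m/b\rfloor$ disjoint groups of $b\ge2$ indices in $\{1,\dots,m\}$. For $i<j$ in one group, let $e$ be the normalized sum of the $i$-th and $j$-th basis vectors. Let $\chi$ range over the rows of a $q\times q$ Hadamard matrix. Given $\eta\le1/4$ and targets $w_{ij\chi}\in[-1,1]$, define
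$$(H_a)_{ij}=(H_a)_{ji}=\frac\eta q\sum_\chi\chi_aw_{ij\chi},$$
and set all other entries to zero. Then $\beta_a=(H_a)_{ij}$, so $\sum_a\chi_a\beta_a=\eta w_{ij\chi}$ and $\sum_a\beta_a^2\le\eta^2$.

For $|\beta|\le1/4$ we have $|\ln(1+i\beta-\beta^2)-i\beta|\le2\beta^2$. If the $H_a$ are contractions and $k\eta^2\le1/4$, Eq. (11) therefore gives
$$|h(x)-\sin(k\eta w_{ij\chi})|\le3k\eta^2.\tag{12}$$

Suppose that the targets are independent with mean zero and that $Q:=q/\eta^2\ge100b$. For a unit vector $f$ supported on one group, Hoeffding's inequality gives $\Pr(|f^{\mathsf T}H_af|>1/2)\le2e^{-Q/16}$. Take a union bound over $a$ and over a $1/4$-net of size $9^b$. Since $Q\ge200$, all $H_a$ are contractions on that group except with probability
$$2q\,9^be^{-Q/16}\le2Qe^{-Q/25}<\tfrac12.\tag{13}$$
The outputs of one group do not depend on the other groups, so the union of sets shattered in different groups is shattered.

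(i) Take $k=k_0$, $\eta=1/(20k_0)$ and $b=\min\{m,4qk_0^2\}$, and let the targets be the desired signs. By Eq. (12), the margin is at least $\sin(1/20)-3/400>1/25$. By Eq. (13), more than half of the patterns are realized in each group. Hence at least $\frac12\lfloor m/b\rfloor q\binom b2\ge cF$ inputs are shattered.

(ii) The pair $(1,\ell)$ is also admissible, so take $s=q=1$. If $\ell^2\le Cr$, the claim follows from (i). Otherwise take $b=m$ and $\eta=1/(10\sqrt{\max\{m,k_0\}})$. Use all the values $k_p=5^p\lceil1/\eta\rceil\le k_0$ with $p\ge1$. Since $k_0\eta\ge(k_0^2/m)^{1/4}/10$, their number is $L\ge c\ln(1+\ell^2/r)$.

For each $\sigma\in\{\pm1\}^L$ there is $w(\sigma)\in[-1,1]$ with $\sigma_p\sin(k_p\eta w)\ge1/2$ for all $p$. This is the usual nested-interval argument. Every phase interval of length $8\pi/3$ contains a suitable interval of length $2\pi/3$. The first phase ranges over an interval of length at least $10$, and each step multiplies lengths by five.

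Choose $w(-\sigma)=-w(\sigma)$, so that uniformly random signs give targets of mean zero. By Eqs. (12) and (13), at least $\frac12L\binom m2$ inputs are shattered.

(iii) Take $s=k=1$, and let $p$ be the largest power of two not exceeding $\sqrt d/4$. Form $p$ disjoint groups of $\lfloor d/p\rfloor$ basis vectors of $\mathbb C^d$, labelled by bit strings. Give each of the first $\lfloor d/4\rfloor$ basis vectors a random label.

By Chebyshev's inequality, the probability that some label is used more than $d/(2p)$ times is at most $4p^2/d\le1/4$. When no label is overused, a signed permutation in $\mathrm{SU}(d)$ sends every vector into the group with its label. Let an input specify one of these vectors and the bit of the label to be measured. Then at least $\frac12\lfloor d/4\rfloor\log_2p$ inputs are shattered. ∎

### 6.2 Generalization gap

Suppose that $F_0$ inputs are shattered. Draw $x$ uniformly from them, draw an independent uniform label $y=\pm1$, and use the loss $(1-yh(x))/2$. Every hypothesis has expected risk $1/2$, while an empirical risk minimizer has
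$$\hat{\mathcal L}\le\frac12-\frac1{50M}\sum_x|S_x|,\qquad S_x=\sum_{i:\,x_i=x}y_i .$$
With $\nu=M/F_0$, we have $\mathbb ES_x^2=\nu$ and $\mathbb ES_x^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\nu/\sqrt{1+3\nu}$. For each $F$ in Theorem 2, the expected gap of the minimizer is therefore at least
$$c\min\{1,\sqrt{F/M}\}.$$

### 6.3 Optimality of the upper bound

**Corollary 2.** *The value $F$ in Theorem 2 can be chosen as follows.*

1. *Let $B=1$, and let $U$ be irreducible with highest weight $\ell$ times that of the defining representation. Then $F\asymp\kappa$ if $\ell$ is bounded or $\ell^2\ge r$. In between, $F\ge c\kappa/\ln(2r/\ell^2)$.*
2. *For $B=1$ and every representation with $\Lambda^2\le\sqrt r/2$, we have $F\ge cr\Lambda^2/\ln(2\Lambda)$.*
3. *For $B\ge r$ and every representation, we have $F\ge cB\dim(\mathfrak g)\ge c\kappa/\ln(2B\Lambda)$.*

*Proof.* In the first statement, $\Lambda\asymp\ell$ and $(1,\ell)$ is admissible. Compare parts (ii) and (iii) of Theorem 2 with Eq. (1). The third statement follows from part (i) with $(s,\ell)=(1,1)$ and Eq. (3).

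For the second statement, take a highest weight of largest norm. In the orthogonal and symplectic cases, use the Weyl group to make the signs of its coordinates alternate, except possibly for the last one. Let $\ell_i$ be the difference between the $i$-th largest and $i$-th smallest coordinates, for $i\le r'/2$. These are nonincreasing nonnegative integers, and $c\Lambda^2\le\sum_i\ell_i^2\le2\Lambda^2$. For $\mathrm{SU}(r')$, the lower bound holds because the squared distances of the coordinates to their median sum to at least the squared distances to their mean.

At most $2\Lambda^2$ of the $\ell_i$ are nonzero. Comparison with the harmonic sum gives an index $s\le2\Lambda^2\le\sqrt r$ with $s\ell_s^2\ge c\Lambda^2/\ln(2\Lambda)$. Since $s\ell_s^2\le2\Lambda^2\le r/s$, part (i) applies. ∎

## 7 Discussion

The table lists consequences for circuits of any depth, with constants omitted. The lower bounds are those of Theorem 2, for large $n$.

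| Model | $\dim(\mathfrak g)$ | Upper bound $\kappa$ | Lower bound $F$ |
|---|---|---|---|
| $k\le n/2$ free fermions in $n$ modes | $n^2$ | $kn\ln(2n/k)$ | $n\min\{k,\sqrt n\}$ |
| Linear optics, $k\le\sqrt n$ photons in $n$ modes | $n^2$ | $k^2n\ln(2n/k^2)$ | $k^2n$ |
| Linear optics, $k\ge\sqrt n$ photons | $n^2$ | $n^2\ln(2k^2/n)$ | $n^2\ln(2k^2/n)$ |
| Matchgates on $n$ qubits | $n^2$ | $n^2$ | $n^{3/2}$ |

Gate counting [2, 5] gives order $n^2\ln n$ for circuits with $\Theta(n^2)$ gates, and more for deeper circuits. The first three rows share the algebra $\mathfrak{su}(n)$ and yet have different complexities, so the abstract algebra does not determine generalization.

Theorem 1 also applies to permutation-equivariant circuits on $n$ qubits. These lie in $\prod_j\mathrm U(d_j)$ with $d_j=n+1,n-1,\dots$, and each factor acts by copies of its defining representation [7]. Thus $\Lambda^2\le2$ and $r=\mathcal O(n^2)$. We obtain $\kappa=\mathcal O(n^2\ln n)$ for every observable, compared with $\mathcal O(n^3)$ in [7, Theorem 4].

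## 8 Conclusion

Theorem 1 bounds the generalization gap by the rank and weight norm of the DLA. It does not depend on the depth of the trainable blocks, and it covers data re-uploading, which was left as future work in [1]. For one block, Theorem 2 shows that the bound is optimal as a function of $r$ and $\Lambda$, up to one logarithm.

The lower bounds are worst-case statements, obtained with ancillas and specially chosen observables. They also leave two gaps. The bound is not known to be sharp for every individual representation: for matchgates, the truth lies between $n^{3/2}$ and $n^2$. For a fixed number $B\ge2$ of blocks and bounded $\Lambda$, it lies between $r\ln r$ and $r^{2-\varepsilon}\ln r$.

## References

1. H. Ohno. Generalization analysis of quantum neural networks using dynamical Lie algebras. arXiv:2504.09771.
2. M. C. Caro et al. Generalization in quantum machine learning from few training data. *Nat. Commun.* 13, 4919 (2022).
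3. Y. Du, Z. Tu, X. Yuan, D. Tao. Efficient measure for the expressivity of variational quantum algorithms. *Phys. Rev. Lett.* 128, 080506 (2022).
4. H. Ohno. Rademacher complexity bounds for parameterized quantum circuits generated by Pauli strings. arXiv:2605.29546.
5. I. Kerenidis. Scalable quantum machine learning: trainability, expressivity and efficiency. arXiv:2607.24014.
6. P. Rodriguez-Grasa et al. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964.
7. L. Schatzki et al. Theoretical guarantees for permutation-equivariant quantum neural networks. arXiv:2210.09974.
8. M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. *Nat. Commun.* 15, 7172 (2024).
9. H.-C. Cheng, M.-H. Hsieh, P.-C. Yeh. The learnability of unknown quantum measurements. arXiv:1501.00559.
10. A. Bansal et al. Online learning of a panoply of quantum objects. arXiv:2406.04245.
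11. I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Syst. Sci.* 69 (2004).
12. S. Aaronson. The learnability of quantum states. *Proc. R. Soc. A* 463 (2007).
13. J. Briët, S. Gopi. Gaussian width bounds with applications to arithmetic progressions in random settings. *Int. Math. Res. Not.* (2020).
14. I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.
15. A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8 (1946).
16. J. Faraut, A. Korányi. Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.* 88 (1990).
17. M. R. Christiansen. Hilbert–Schmidt estimates for fermionic 2-body operators. arXiv:2305.00834.
18. F. L. A. Visconti. Hilbert–Schmidt norm estimates for fermionic reduced density matrices. arXiv:2504.03488.
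19. S. Zhou, M. Zhang, J. Preskill, L. Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. *Nat. Commun.* 9, 78 (2018).
20. R. Goodman, N. R. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.
21. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
22. A.-A. A. Jucys. Symmetric polynomials and the center of the symmetric group ring. *Rep. Math. Phys.* 5 (1974).
23. M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
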